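# A Square-Root Law for Coherence-Adaptive Private PCA under Continual Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

Private principal component analysis (PCA) is far more accurate on matrices of low coherence than in the worst case. We ask how much of this gain survives when rows of norm at most 1 arrive one at a time and the top-$k$ right singular subspace must be published after every arrival.

We give a polynomial-time $(\epsilon,\delta)$-differentially private algorithm for streams that are fixed in advance. Its error at each time depends only on the spectrum and coherence at that time. We prove a lower bound that matches up to logarithmic factors when $k\le d/2$, $\delta\le\epsilon/d$, the eigengap lies between $\Omega(1/\epsilon)$ and about $\sigma_k^2/2$, and the bound on the top-$k$ coherence is $\Omega(1/(\sigma_k\sqrt d))$.

In this range, for constant rank and relative gap, the optimal error is the geometric mean of the worst-case error and the coherence-adaptive error of a single release. If rows may also be deleted, low coherence gives no gain beyond logarithmic factors.

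## 1 Introduction

Let $A=U\Sigma V^\top\in\mathbb R^{n\times d}$ have one row per individual, each of norm at most 1. Private PCA estimates the span of the top $k$ right singular vectors $V_k$ while hiding every row. Write $\Delta_k=\sigma_k^2-\sigma_{k+1}^2$. Dwork et al. (2014) add noise to $A^\top A$ and obtain subspace error $\widetilde O(\sqrt d/(\epsilon\Delta_k))$. Nguyen, Ene and Nguyen (2026) for $k=1$, and Le et al. (2026) for general $k$, showed that the factor $\sqrt d$ can shrink to a polylogarithm when the entries of $U$ are small.

These improvements concern a single release. In practice a dataset grows, and its principal components are republished as it does. This is the model of *continual observation* (Dwork et al., 2010; Chan, Shi and Song, 2011).

The worst-case bound carries over to this model at a polylogarithmic cost, because $A^\top A$ is a running sum. The coherence-adaptive bounds do not obviously carry over. They save privacy by examining each row only along the current top subspace, and on a stream that subspace moves.

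We determine the cost of this movement. It is polynomial in the dimension, even for $k=1$, a constant relative gap, and streams that remain as incoherent as a Gaussian matrix. On such streams half of the gain, on a logarithmic scale, can be kept, and no more.

### 1.1 Our contributions

We measure coherence by
$$\mu=\max_i\|e_i^\top U_k\|_2\le\sqrt k\,\|U\|_\infty ,$$
which involves only the top $k$ left singular vectors. Let $\kappa_k=\Delta_k/\sigma_k^2$, and define
$$\mathsf W=\min\Big\{1,\frac{\sqrt d}{\epsilon\Delta_k}\Big\},\qquad \mathsf B=\frac{\sqrt{d\sigma_k^2\mu^2+1}}{\epsilon\Delta_k},\qquad \mathcal E(A)=\mathsf W\cdot\min\Big\{\mathsf W,\ \mathsf B\sqrt{k/\kappa_k}\Big\}.$$
Here $\mathsf W$ is the worst-case error. The quantity $\mathsf B$ is the single-release error of Le et al., with $\mu$ in place of $\sqrt k\|U\|_\infty$.

Let $A_t$ consist of the first $t$ rows. The error of an orthonormal output $\widehat X_t\in\mathbb R^{d\times k}$ is $\mathrm{err}_t=\|(I-\widehat X_t\widehat X_t^\top)V_k(A_t)\|_2$.

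**Theorem 1.** *Let $\epsilon,\delta,\beta\in(0,1)$ and $1\le k<d$. There is a polynomial-time algorithm, $(\epsilon,\delta)$-differentially private under continual observation, that publishes $\widehat X_t$ and a number $u_t$ after each row. On every fixed stream of $n$ rows of norm at most 1, with probability at least $1-\beta$,*
$$\mathrm{err}_t^2\le u_t^2\le\widetilde O(\mathcal E(A_t))\qquad\text{for all $t$ with }\Delta_k(A_t)>0 .$$
*The algorithm is given no information about the spectrum or the coherence.*

The bound at time $t$ assumes nothing about any other time. The next theorem shows that it cannot be improved even if all times after an initial block are well behaved.

**Theorem 2.** *There are absolute constants $C,c>0$ such that the following holds. Let $\epsilon\le1$, $\delta\le\epsilon/d$, $k\le d/2$, $C/\epsilon\le\Delta\le\Lambda/2$ and $C/\sqrt d\le R\le1$. Put*
$$\mathsf W^*=\min\Big\{1,\frac{\sqrt d}{\epsilon\Delta}\Big\},\qquad \mathcal E^*=\mathsf W^*\cdot\min\Big\{\mathsf W^*,\ \frac{\sqrt d\,R}{\epsilon\Delta}\sqrt{\frac{k\Lambda}{\Delta}}\Big\}.$$
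*There are $t_0\le n=\widetilde O(d^2\Lambda)$ such that, for every $(\epsilon,\delta)$-differentially private continual algorithm, some stream of $n$ rows of norm at most 1 has these properties.*

1. *For all $t\ge t_0$, the matrix $A_t$ has $\sigma_k^2=(1\pm0.01)\Lambda$, $\Delta_k=(1\pm0.01)\Delta$ and $\sigma_k\mu\le R$.*
2. *For all $t\ge t_0$, it also has $\sigma_k\|U\|_\infty=\widetilde O(R/\sqrt k+1/\sqrt d)$.*
3. *With probability at least $1/3$, $\max_{t\ge t_0}\mathrm{err}_t^2\ge c\,\mathcal E^*/\log^2(d\Lambda)$.*

*If $\Lambda=2\Delta$ and $R^2=\Theta(k/d)$, then $n=\widetilde O(d\Lambda)$, and item 2 gives $\|U\|_\infty=\widetilde O(1/\sqrt n)$.*

Item 1 gives $\mathcal E(A_t)=O(\mathcal E^*)$, so the two theorems match. By item 2 they still match when $\mu$ is replaced by $\sqrt k\|U\|_\infty$, provided $R^2\ge k/d$.

**Theorem 3.** *Suppose that the stream may also delete rows. Under the hypotheses of Theorem 2, items 1–3 hold for the current matrix with $\mathcal E^*$ replaced by $(\mathsf W^*)^2$.*

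### 1.2 Comparison with prior works

**Table 1.** Squared error, up to logarithmic factors. The last column is in units of $(\epsilon\Delta_1)^{-2}$, for $k=1$, $\kappa_1\approx1/2$, $\sigma_1^2\|U\|_\infty^2=\widetilde O(1/d)$ and $\Delta_1=\widetilde\Omega(\sqrt d/\epsilon)$.

| Model | Result | Squared error | Example |
|---|---|---|---|
| One release | Dwork et al. (2014) | $\mathsf W^2$ | $d$ |
| One release | Le et al. (2026), under gap conditions | $\frac{dk\sigma_k^2\Vert U\Vert_\infty^2+1}{\epsilon^2\Delta_k^2}$ | $1$ |
| Continual | Noisy running sum of $A^\top A$ | $\mathsf W^2$ | $d$ |
| Continual, insertions | **Theorems 1 and 2** | $\mathcal E$ | $\sqrt d$ |
| Continual, with deletions | **Theorem 3** (lower bound) | $\mathsf W^2$ | $d$ |

**Comparison with a single release.** Theorem 2 shows that no continual algorithm has the guarantee of Le et al. In the example the squared error must grow by a factor $\widetilde\Omega(\sqrt d)$.

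**Comparison of gap thresholds.** The quantity $\mathcal E$ is small exactly when $\Delta_k$ is large compared with
$$\min\Big\{\frac{\sqrt d}{\epsilon},\ \Big(\frac{\sigma_k\sqrt{k(d\sigma_k^2\mu^2+1)}}{\epsilon}\Big)^{2/3}\Big\}.$$
Terms with exponent $2/3$ occur in Le et al. as sufficient conditions for their power method. Under continual observation, this exponent is necessary for every algorithm in the range of Theorem 2.

**Comparison with continual baselines.** The best earlier bound we know of in this model is $\widetilde O(\mathsf W^2)$, from the noisy running sum. Up to logarithmic factors, Theorem 1 is never worse and is better by as much as $\sqrt d$. The running sum also handles deletions, where Theorem 3 shows that it is optimal.

### 1.3 Our approach and techniques

**Counting moves.** An insertion can rotate the top subspace only by raising the top eigenvalues. A bounded potential shows that, at a given scale, there are at most $N\approx k/(\kappa_k\alpha^2)$ moves of angle $\alpha$. We publish a fresh estimate, called an *anchor*, after each move. By composition, every anchor has error about $\mathsf B\sqrt N$.

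**Tracking between anchors.** The remaining displacement has size at most $\alpha$. We compute it from the noisy running sum, at *relative* error $\mathsf W$. The total error is about $\mathsf B\sqrt N+\mathsf W\alpha$, and optimizing $\alpha$ gives Theorem 1.

**Stable anchors.** Each anchor receives only a small share of the privacy budget, so we cannot afford the gap conditions of earlier algorithms. Nor can we spend anchors at times of high coherence. We therefore downweight coherent rows with a multiscale filter that also yields a low-sensitivity test of its own stability.

The use of stable weights and a ladder of thresholds follows Brown, Hopkins and Smith (2023). Two further ideas come from Le et al. We precondition by the top eigenvalues to avoid a dependence on $\sigma_1$, and we score an estimate by its distance to a Lipschitz function of $A^\top A$.

**Lower bound.** Coherence constrains the singular vectors, but it says little about the directions in which they move. A row can have inner product $R/\alpha$ with a direction $e$ and still be incoherent after the top subspace tilts toward $e$ by an angle $\alpha$. We hide a random matrix in the first rows and then use public rows to cause $N$ such tilts. An accurate output after each tilt reveals one column of the hidden matrix.

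## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $x_+=\max\{x,0\}$, and $M_t=A_t^\top A_t$. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_d$. The notation $\widetilde O$ hides polylogarithmic factors in $n,d,1/\epsilon,1/\delta,1/\beta$. In Theorems 2 and 3 it hides only powers of $\log(d\Lambda)$.

**Clipping.** $\operatorname{Clip}_b(y)$ is the projection of $y$ onto the Euclidean ball of radius $b$.

**Differential privacy.** The horizon $n$ is public, and the stream does not depend on the outputs. Two streams are neighbors if they differ in one row. A continual algorithm produces its $t$-th output from the first $t$ rows. It is $(\epsilon,\delta)$-DP if its whole output sequence $\mathcal M$ satisfies
$$\Pr[\mathcal M(A)\in\mathcal O]\le e^\epsilon\Pr[\mathcal M(A')\in\mathcal O]+\delta$$
for all neighbors $A,A'$ and all events $\mathcal O$. We place no limit on its memory.

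## 3 Our Algorithm

We maintain a private symmetric running sum $\widehat M_t\approx M_t$. Let $\zeta=\widetilde O(1/\epsilon)$ be the noise level fixed in Section B.1, and let $\nu=\zeta\sqrt d$.

We run one *tracker* for each triple of powers of two with $1\le\Delta\le\Lambda\le2n$ and $1/\sqrt d\le R\le1$. These are guesses for $\Delta_k$, $\sigma_k^2$ and $\sigma_k\mu$. A tracker uses
$$\kappa=\frac\Delta\Lambda,\quad \vartheta=\min\Big\{1,\frac\nu\Delta\Big\},\quad \alpha^2=10^5\,\frac{\nu R}{\vartheta\Delta}\sqrt{\frac k\kappa},\quad N=\Big\lfloor\frac{100k}{\kappa\alpha^2}\Big\rfloor,\quad L=\zeta\sqrt N .$$
Trackers with $\alpha>1$ are discarded. The others satisfy
$$R\le\alpha,\qquad 1\le L\le L\sqrt d\,R\le10^{-4}\vartheta\alpha\Delta. \tag{1}$$
A tracker is *wide* if $\Delta\ge12\nu$.

For $M\succeq0$ with eigenvectors $v_j$, and with ties broken by a fixed rule, define
$$P(M)=\sum_{j\le k}v_jv_j^\top,\qquad G(M)=\sum_{j\le k}\frac{\Lambda}{\Lambda+\lambda_j}v_jv_j^\top,$$
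$$\operatorname{mar}(M)=\min\{\lambda_k-\lambda_{k+1}-\Delta/2,\ 2\Lambda-\lambda_k\}.$$
For weights $w$, let $M(w)=\sum_iw_ia_ia_i^\top$.

**Algorithm 1: Filter.** The input is $A$ and $\widehat M$. Let $M=A^\top A$.

1. Set $J=\log_2(1/R)$, $\tau_j=2^{-j}$ and $w^0=(1,\dots,1)$. Write $G_j=G(M(w^j))$.
2. For $j=0,\dots,J-1$:
   - Let $q_j$ be the least integer $q\ge0$ such that at most $q$ rows have $\|G_ja_i\|>\tau_j(\frac12+\frac{180q}{\Delta})$.
   - Set $w_i^{j+1}=\min\{1,(2-\|G_ja_i\|/\tau_j)_+\}$.
3. Return $\overline M=M(w^J)$ and
$$q(A)=\min\Big\{10L,\ \max\big\{q_0,\dots,q_{J-1},\ \tfrac12(\tfrac\Delta2-\operatorname{mar}(M))_+,\ (\|M-\widehat M\|-\nu)_+\big\}\Big\}.$$

Given an anchor $(\widehat P,\widehat G)$, let $\operatorname{dist}(M)=\max\{\|P(M)-\widehat P\|,\|G(M)-\widehat G\|\}$ and
$$p(A)=\min\Big\{10L,\ \max\big\{\tfrac12(\tfrac\Delta4-\operatorname{mar}(M))_+,\ \tfrac\Delta{20}(\operatorname{dist}(M)-2\alpha)_+\big\}\Big\}.$$

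**Algorithm 2: Tracker.** The tracker starts *closed*. Each test below is an instance of AboveThreshold that runs until it fires. At time $t$:

1. If open, test whether $p(A_t)\ge5L$. If the test fires, close. After the $N$-th closing, halt.
2. If closed, test whether $q(A_t)\le5L$, using $\widehat M_t$ in the filter. If the test fires, open, set $s=t$, and use the Gaussian mechanism to release
   - symmetric estimates $\widehat P,\widehat G$ of $P(\overline M),G(\overline M)$, and
   - if wide, an estimate $\widehat Y$ of $Y=(\overline M-\widehat M_s)G(\overline M)$.
3. If open and not wide, propose the top $k$ eigenvectors of $\widehat P$.
4. If open and wide, maintain two private running sums over $s<i\le t$. The first is $\widehat S_t\approx\sum a_i\operatorname{Clip}_{4\alpha}(a_i^\top\widehat G)$, and the second counts the clipped rows. If the noisy count is at most $\zeta$, look for a symmetric $\widetilde M$ with
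$$\|\widetilde M-\widehat M_t\|\le2\nu,\qquad \|\widetilde M\widehat G-(\widehat M_s\widehat G+\widehat Y+\widehat S_t)\|\le10\nu\alpha. \tag{2}$$
If one is found, propose its top $k$ eigenvectors.

Every proposal carries the *certificate* $400\vartheta\alpha$.

**Algorithm 3: Main algorithm.** At time $t$, collect the proposals of the trackers. Add the top $k$ eigenvectors of $\widehat M_t$, with certificate $\min\{1,2\nu/\widehat\Delta_t\}$, where $\widehat\Delta_t$ is the $k$-th eigengap of $\widehat M_t$. Publish the proposal with the smallest certificate, and let $u_t$ be that certificate.

Appendices B and C prove Theorem 1. Appendix D proves Theorems 2 and 3.

## 4 Related work

**Coherence.** Coherence-dependent private algorithms go back to Hardt and Roth (2012, 2013) and Hardt and Price (2014). Under a different adjacency relation, d'Orsi and Novikov (2025) apply the Gaussian mechanism to the top projector after privately estimating its gap and coherence. Our anchors are also released by output perturbation. Stable reweighting was developed for means by Brown, Hopkins and Smith (2023) and by Kuditipudi, Duchi and Haque (2023), building on propose-test-release (Dwork and Lei, 2009).

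**Continual observation.** Dwork et al. (2014) use running sums for online PCA, and Upadhyay (2018) studies continual low-rank factorization. Neither gives a coherence-adaptive subspace bound. Refreshing an output only after a significant change is an idea of Dwork et al. (2010).

Jain et al. (2023) proved polynomial gaps between single and continual release by embedding many queries in one stream. Our lower bound follows that plan, for a problem whose worst-case error has no such gap. Price and Xun (2024) probe earlier rows through the top eigenvector to prove space lower bounds.

**Statistical PCA.** Düngler and Sanyal (2026) and Gu et al. (2026) study private PCA for independent samples, with an accuracy guarantee for one final output.

## 5 AI use statement

This manuscript, including its proofs, was produced by an AI model. It has not been independently refereed.

## References

- M. Aizenman, R. Peled, J. Schenker, M. Shamis, S. Sodin. Matrix regularizing effects of Gaussian perturbations. *Commun. Contemp. Math.*, 2017.
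- G. Anderson, A. Guionnet, O. Zeitouni. *An Introduction to Random Matrices*. 2010.
- R. Bhatia. *Matrix Analysis*. 1997.
- G. Brown, S. Hopkins, A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT 2023.
- M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- T. T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. 2023.
- T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.
- T. d'Orsi, G. Novikov. Tight differentially private PCA via matrix coherence. arXiv:2510.26679, 2025.
- J. Düngler, A. Sanyal. Optimal rates for adaptive private $k$-PCA. arXiv:2611.12419, 2026.
- C. Dwork, J. Lei. Differential privacy and robust statistics. STOC 2009.
- C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
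- C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- C. Dwork, K. Talwar, A. Thakurta, L. Zhang. Analyze Gauss. STOC 2014.
- A. Gu, S. Kumar, K. Tian, C. Yang. Gap-free streaming PCA beyond rank-one updates. arXiv:2609.26508, 2026.
- M. Hardt, E. Price. The noisy power method. NeurIPS 2014.
- M. Hardt, A. Roth. Beating randomized response on incoherent matrices. STOC 2012.
- M. Hardt, A. Roth. Beyond worst-case analysis in private singular vector computation. STOC 2013.
- P. Jain, S. Raskhodnikova, S. Sivakumar, A. Smith. The price of differential privacy under continual observation. ICML 2023.
- R. Kuditipudi, J. Duchi, S. Haque. A fast algorithm for adaptive private mean estimation. arXiv:2301.07078, 2023.
- D. V. Le, T. D. Nguyen, A. Ene, H. L. Nguyen. Differentially private preconditioned power iteration method for principal component analysis that adapts to the coherence. arXiv:2610.36691, 2026.
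- T. D. Nguyen, A. Ene, H. L. Nguyen. Adaptive power iteration method for differentially private PCA. arXiv:2602.11454, 2026.
- E. Price, Z. Xun. Spectral guarantees for adversarial streaming PCA. arXiv:2408.10332, 2024.
- J. Upadhyay. The price of privacy for low-rank factorization. NeurIPS 2018.

## A Main Tools

**Privacy tools** (Dwork and Roth, 2014).

- *Gaussian mechanism.* For $\epsilon<1$, two vectors at distance at most $b$ become $(\epsilon,\delta)$-indistinguishable after adding Gaussian noise of standard deviation $b\sqrt{2\log(2/\delta)}/\epsilon$ per coordinate.
- *Advanced composition.* For $\epsilon\le1$, an adaptive composition of $N$ mechanisms that are $(\epsilon,\delta)$-DP is $(\epsilon\sqrt{2N\log(1/\delta')}+2N\epsilon^2,\ N\delta+\delta')$-DP.
- *AboveThreshold.* On at most $n$ queries of sensitivity 1, this test is $\epsilon$-DP. Except with probability $\beta$, it compares correctly every query farther than $8\log(2n/\beta)/\epsilon$ from the threshold.
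- *Running sums.* The binary tree mechanism releases all prefix sums of $n$ terms of Euclidean or Frobenius norm at most $b$, and is $(\epsilon,\delta)$-DP. The error of each sum has independent Gaussian entries of standard deviation $\widetilde O(b/\epsilon)$.

**Spectral tools** (Bhatia, 1997). We use Weyl's inequality and two further facts.

- *Davis–Kahan.* A perturbation of norm $x$ rotates the top-$k$ subspace of a symmetric matrix with eigengap $g>x$ by an angle whose sine is at most $x/(g-x)$.
- *Daleckii–Krein.* In an eigenbasis of $M$, the derivative of $M\mapsto f(M)$ multiplies entry $(i,j)$ of the perturbation by the divided difference $f[\lambda_i,\lambda_j]$.

**Random matrix tools.** We use the standard tail bounds for norms of Gaussian matrices and for coordinates of a random unit vector. An $m\times m$ GOE matrix $\Gamma$ is symmetric with density proportional to $\exp(-\frac m4\operatorname{tr}\Gamma^2)$. It satisfies $\|\Gamma\|\le10$ with probability at least $0.999$.

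- *Bakry–Émery* (Anderson, Guionnet and Zeitouni, 2010, Section 4.4). In the Frobenius metric, $SO(m)$ has Ricci curvature $(m-2)/4$. Consider a law whose log-density with respect to Haar measure has Hessian at most $(m-2)/4-K$, where $K>0$. Under this law, a 1-Lipschitz function deviates from its mean by more than $x$ with probability at most $2e^{-Kx^2/2}$.
- *Minami-type bound* (Aizenman et al., 2017). For every fixed symmetric $D$ and interval $I$, the matrix $\Gamma+D$ has three or more eigenvalues in $I$ with probability $O((m|I|)^3)$, uniformly in $D$.

## B Algorithm Analysis

### B.1 Privacy Analysis

Fix a tracker. All rows have norm at most 1, and $L\le10^{-4}\Delta$ by (1).

**Lemma 4.** *Let $M$ and $M'=M+\sum_ic_ia_ia_i^\top$ be positive semidefinite, with $\operatorname{mar}(M)\ge\Delta/50$ and $\|c\|_1\le\Delta/100$. Suppose that $\|G(M)a_i\|\le\tau$ whenever $c_i\ne0$. Then*
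$$\|P(M')-P(M)\|_F,\ \ \|G(M')-G(M)\|_F\le10\tau\|c\|_1/\Delta .$$
*The choice $\tau=1$ is always allowed.*

*Proof.* By Weyl's inequality, $\operatorname{mar}\ge0$ on the segment from $M$ to $M'$. Near a point of the segment, $P$ and $G$ are therefore smooth matrix functions. Put $g_i=\Lambda/(\Lambda+\lambda_i)$. For $i\le k<j$, the divided difference of $P$ is
$$\frac1{\lambda_i-\lambda_j}=\frac{g_i}{\Lambda}\cdot\frac{\Lambda+\lambda_i}{\lambda_i-\lambda_j}\le\frac{g_i}\Lambda\cdot\frac{\Lambda+\lambda_k}{\lambda_k-\lambda_{k+1}}\le\frac{6g_i}\Delta ,$$
and that of $G$ is at most $2g_i/\Delta$. For $i,j\le k$, their absolute values are $0$ and $g_ig_j/\Lambda\le g_i/\Delta$. For $i,j>k$ both vanish. Hence both derivatives in a direction $aa^\top$ have Frobenius norm at most $9\|Ga\|/\Delta$.

Let $x$ be the maximum of $\|G(\cdot)-G(M)\|_F$ on the segment. Integration gives $x\le9\|c\|_1(\tau+x)/\Delta$, so $x\le10\tau\|c\|_1/\Delta\le\tau/10$. The same integral bounds the change in $P$ by $9.9\tau\|c\|_1/\Delta$. ∎

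**Lemma 5.** *Fix $\widehat M$ and the anchor. The scores $q$ and $p$ have sensitivity 1. If $q(A)<10L$, the following also hold.*

1. *Fewer than $10L$ of the weights $w^J_i$ differ from 1.*
2. *On passing to any neighbor of $A$, each of $P(\overline M)$ and $G(\overline M)$ changes by at most $180R/\Delta$ in Frobenius norm. For a wide tracker, $Y$ changes by at most $201R$.*

*Proof.* Assume $q(A)<10L$. Let $B_j$ be the set of rows above the threshold that defines $q_j$. Then $|B_j|<10L$. Every other row has $\|G_ja_i\|\le0.68\tau_j$, and hence $w_i^{j+1}=1$. This proves item 1. It also gives $\operatorname{mar}(M(w^j))\ge\Delta/2-40L$, so Lemma 4 applies at every $M(w^j)$.

*Consecutive levels.* We show by induction that $w_i^j>0$ implies $\|G_ja_i\|\le5\tau_j$. This is clear for $j=0$. A row whose weight differs between $w^j$ and $w^{j+1}$ has positive weight in one of them, so it has $\|G_ja_i\|\le5\tau_j$. There are at most $20L$ such rows, and Lemma 4 gives
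$$\|G_{j+1}-G_j\|\le1000L\tau_j/\Delta\le\tau_{j+1}. \tag{3}$$
Thus $w_i^{j+1}>0$ implies $\|G_{j+1}a_i\|\le2\tau_j+\tau_{j+1}=5\tau_{j+1}$.

*Neighbors.* Let primes refer to a neighbor $A'$. We show by induction that
$$\|G_j'-G_j\|_F\le180\tau_j/\Delta, \tag{4}$$
together with the same bound for the projectors. For $j=0$, apply Lemma 4 with $\tau=1$ and $\|c\|_1=2$.

Assume (4) at level $j$. A common row outside $B_j$ gets weight 1 in both runs. The two weights of a common row in $B_j$ differ by at most $180/\Delta$. Counting the replaced row and its replacement as well, we obtain
$$M'(w'^{\,j+1})-M(w^{j+1})=\sum c_ia_ia_i^\top,\qquad\|c\|_1\le3 .$$
Each row with $c_i\ne0$ has positive weight in one of the runs. By (3) and (4), it has $\|G_{j+1}a_i\|\le6\tau_{j+1}$. Lemma 4 now gives (4) at level $j+1$.

Taking $j=J$ proves item 2 for $P$ and $G$. For a wide tracker, $\|\overline M-\widehat M\|\le\nu+20L\le\Delta$. Therefore
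$$\|Y'-Y\|_F\le\|(\overline M'-\overline M)G_J'\|_F+\Delta\|G_J'-G_J\|_F\le3\cdot7R+180R .$$

*Scores.* By (4), $q_j'\le q_j+1$. Since $\|M'-M\|\le1$, the other two terms of $q$ also change by at most 1. So $q(A')\le q(A)+1$ when $q(A)<10L$, and this is trivial when $q(A)=10L$. Exchanging $A$ and $A'$ gives sensitivity 1.

Similarly, $p(A)<10L$ implies $\operatorname{mar}(M)\ge\Delta/50$. Lemma 4 then shows that $\operatorname{dist}$ changes by at most $20/\Delta$, so $p(A')\le p(A)+1$. ∎

**Calibration.** Let $K$ be the number of triples, which is polylogarithmic. Set
$$\epsilon_0=\frac\epsilon{3K+1},\quad\delta_0=\frac\delta{3K+1},\quad\beta_0=\frac{\min\{\beta,\delta\}}{100n(3K+1)},\quad\epsilon_1=\frac{\epsilon_0}{20\sqrt{N\log(2/\delta_0)}}.$$
Each running sum is $(\epsilon_0,\delta_0)$-DP, and each test is $\epsilon_1$-DP. An anchor is released by applying the Gaussian mechanism to $(P(\overline M),G(\overline M),Y/\Delta)$, with parameters $(\epsilon_1,\beta_0)$ and sensitivity $400R/\Delta$. The last component is omitted unless the tracker is wide.

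We choose $\zeta=\widetilde O(1/\epsilon)$, with $\zeta\ge1$, so large that each of the following fails with probability at most $\beta_0$ per use.

- A test is accurate to within $L$.
- The noise in a component of an anchor has spectral norm at most $L\sqrt dR/\Delta$.
- The errors of $\widehat M_t$, $\widehat S_t$ and the count are at all times at most $\nu$, $4\alpha\nu$ and $\zeta$, respectively.

This choice does not depend on $N$, because $L$ and $1/\epsilon_1$ are both proportional to $\sqrt N$. Let $\mathcal G$ be the event that all these bounds hold for all trackers. A union bound gives $\Pr[\mathcal G]\ge1-\beta$.

**Lemma 6.** *Algorithm 3 is $(\epsilon,\delta)$-DP.*

*Proof.* The sequence $(\widehat M_t)$ costs $(\epsilon_0,\delta_0)$. Condition on it and consider one tracker.

Fix neighbors $A,A'$. On $A$, an opening test fires at a time $s$ with $q(A_s)=10L$ with probability at most $\beta_0$. For every other $s$, Lemma 5 makes the two anchors $(\epsilon_1,\beta_0)$-indistinguishable. Summing over $s$ shows that the test and the anchor together are $(2\epsilon_1,2\beta_0)$-DP. The subsequent closing test adds $\epsilon_1$. There are at most $\min\{N,n+1\}$ such rounds, so by advanced composition they cost $(\epsilon_0,\delta_0)$ in total.

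These rounds do not use the sums of step 4, so we may condition on their transcript. Each row then enters at most one clipped sum and one counter, at a cost of $(2\epsilon_0,2\delta_0)$. Adding the costs of all trackers proves the lemma. ∎

### B.2 Utility Analysis

The next lemma is the only place where the upper bound needs rows to be inserted and never deleted. Let $\phi(M)=\operatorname{tr}G(M)\in[0,k]$. This potential is nonincreasing along the stream.

**Lemma 7.** *If $0\preceq M\preceq M'$ and $\operatorname{mar}(M')\ge0$, then*
$$\max\{\|P(M)-P(M')\|,\|G(M)-G(M')\|\}^2\le\frac{90}\kappa\big(\phi(M)-\phi(M')\big).$$

*Proof.* Let $H=\Lambda(\Lambda I+M)^{-1}$ and $P=P(M)$, and define $H',P'$ in the same way. Then $0\preceq H'\preceq H\preceq I$ and $G(M)=PHP$. Put $x=\|P(H-H')P\|\le1$ and $y=\|P-P'\|$.

The projector $P'$ corresponds to the $k$ smallest eigenvalues of $H'$. These are separated from the rest by at least $\Lambda(\Delta/2)/(3\Lambda)^2=\kappa/18$. Hence
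$$\phi(M)-\phi(M')=\operatorname{tr}P(H-H')+\operatorname{tr}(P-P')H'\ge x+\frac\kappa{18}\operatorname{tr}P(I-P')\ge\frac\kappa{18}(x^2+y^2).$$
Both distances in the statement are at most $x+2y$, and $(x+2y)^2\le5(x^2+y^2)$. ∎

**Lemma 8.** *Let $M\succeq0$ have $\operatorname{mar}(M)\ge0$, and let $D$ be symmetric with $\|D\|\le\Delta/4$. The top-$k$ projectors of $M+D$ and $M$ are at distance at most $12\|DG(M)\|/\Delta$.*

*Proof.* Let $V_k,\Sigma_k^2$ hold the top $k$ eigenvectors and eigenvalues of $M$. Let $V',\Omega$ hold the bottom $d-k$ eigenvectors and eigenvalues of $M+D$. The distance is $\|Z\|$, where $Z=V'^\top V_k$. Expanding $V'^\top(M+D)V_k$ in two ways gives
$$Z=\Omega Z\Sigma_k^{-2}-V'^\top DV_k\Sigma_k^{-2}.$$
Since $\|\Omega\|\le\lambda_k-\Delta/4$, we get $\|Z\|\le(4\lambda_k/\Delta)\|DV_k\Sigma_k^{-2}\|$. Finally, $V_k\Sigma_k^{-2}=G(M)V_k(\Sigma_k^{-2}+I/\Lambda)$, and the last factor has norm at most $3/\lambda_k$. ∎

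Call a time $t$ *good* for a tracker if $\operatorname{mar}(M_t)\ge\Delta/2$ and $\|G(M_t)a_i\|\le R$ for all $i\le t$.

**Lemma 9.** *On $\mathcal G$, every proposal of a tracker has error at most $400\vartheta\alpha$. The tracker makes a proposal at every good time.*

*Proof.* **The state while open.** At an opening time $s$ we have $q(A_s)\le6L$, so $\operatorname{mar}(M_s)\ge0.49\Delta$. Lemmas 4 and 5 and (1) give
$$\operatorname{dist}(M_s)\le100L/\Delta+10^{-4}\alpha\le\alpha .$$
At a later time $t$ at which the closing test has not fired, $p(A_t)\le6L$. So whenever the tracker is open after step 2,
$$\operatorname{mar}(M_t)\ge0,\qquad\operatorname{dist}(M_t)\le3\alpha. \tag{5}$$

**The tracker never halts.** Let $s<s'$ be consecutive openings, and let $t\in(s,s']$ be the closing between them. Since $p(A_t)>0$, one of two cases holds.

- We have $\operatorname{mar}(M_t)\ge\Delta/4$ and $\operatorname{dist}(M_t)>2\alpha$. Then Lemma 7 gives $\phi(M_s)-\phi(M_t)\ge\kappa\alpha^2/90$.
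- We have $\operatorname{mar}(M_t)<\Delta/4$. Recall that $\operatorname{mar}(M_{s'})\ge0.49\Delta$ and that $2\Lambda-\lambda_k$ is nonincreasing. So the eigengap grew by at least $0.24\Delta$ between $t$ and $s'$, and $\lambda_k$ grew at least as much. Thus $\phi$ fell by at least $0.24\Delta\Lambda/(3\Lambda)^2\ge\kappa/90$.

The number of openings is therefore at most $1+90k/(\kappa\alpha^2)<N$.

**Accuracy.** Suppose that the tracker is not wide. By (5) and Weyl's inequality, the proposed projector is within $3\alpha$ of $\widehat P$. Its error is at most $6\alpha\le72\vartheta\alpha$.

Suppose that it is wide, so that $\vartheta\Delta=\nu$. We have
$$M_s\widehat G-\widehat M_s\widehat G-Y=(M_s-\widehat M_s)\big(\widehat G-G(\overline M)\big)+(M_s-\overline M)G(\overline M).$$
The right side has norm at most $10^{-4}\nu\alpha+10L$. Together with $\|\widehat Y-Y\|\le L\sqrt dR$ and (1), this shows that $\widehat M_s\widehat G+\widehat Y$ is within $\nu\alpha$ of $M_s\widehat G$.

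If the noisy count is at most $\zeta$, then at most $2\zeta$ rows were clipped. Since $\|\widehat G\|\le2$ and $\alpha\ge1/\sqrt d$, clipping changes the sum by at most $4\zeta\le4\nu\alpha$. The noise in $\widehat S_t$ adds at most $4\nu\alpha$. Hence $M_t$ satisfies (2) with $\nu$ and $9\nu\alpha$ on the right, and a solution $\widetilde M$ is found.

The difference $D=\widetilde M-M_t$ has $\|D\|\le3\nu\le\Delta/4$ and $\|D\widehat G\|\le19\nu\alpha$. By (5), $\|DG(M_t)\|\le28\nu\alpha$. Lemma 8 bounds the error by $336\vartheta\alpha$.

**Good times.** At a good time all filter weights equal 1 and $q(A_t)=0$. So the tracker is open after step 2. By (5), every row so far has $\|\widehat Ga_i\|\le R+3\alpha\le4\alpha$. Hence no row has been clipped since the last opening, and a proposal is made. ∎

## C Selection of the parameters

*Proof of Theorem 1.* Privacy is Lemma 6. Assume $\mathcal G$. Every certificate bounds the error of its proposal, by Lemma 9 for the trackers and by Davis–Kahan for $\widehat M_t$. Thus $\mathrm{err}_t\le u_t$.

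Let $\sigma_k,\Delta_k,\mu$ refer to $A_t$. Since $\widehat\Delta_t\ge\Delta_k-2\nu$, we always have $u_t\le\min\{1,4\nu/\Delta_k\}$. If $\Delta_k<1$, then $\mathcal E(A_t)=1$ and we are done. Otherwise take the triple with
$$\sigma_k^2\le\Lambda<2\sigma_k^2,\qquad\Delta_k/2<\Delta\le\Delta_k,\qquad R/2<\max\{\sigma_k\mu,1/\sqrt d\}\le R .$$
It exists because $\sigma_k\mu\le1$. We have $\operatorname{mar}(M_t)\ge\Delta/2$ and
$$\|G(M_t)a_i\|\le\max_j\frac{\Lambda\sigma_j}{\Lambda+\sigma_j^2}\,\mu\le\frac{\sqrt\Lambda}2\mu\le R .$$
If this triple has $\alpha\le1$, then $t$ is good for its tracker, so $u_t\le400\vartheta\alpha$. If $\alpha>1$, we use $u_t\le4\vartheta$. In both cases
$$u_t^2=O\big(\vartheta^2\min\{1,\alpha^2\}\big)=\widetilde O(\mathcal E(A_t)).$$

**Overall runtime.** At each step a tracker computes $O(\log d)$ eigendecompositions and solves at most one instance of the convex problem (2). On $\mathcal G$, its feasible set contains a ball of radius $\nu\alpha/2$ and lies in a ball of radius $2\nu\sqrt d$, both in Frobenius norm. The ellipsoid method therefore finds a solution in polynomially many arithmetic operations. We stop it after that many. ∎

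## D Lower bound

We begin with a delocalization lemma, which is needed only for item 2 of Theorem 2. It uses the standard Bakry–Émery argument for weakly tilted Haar measure.

**Lemma 10.** *Let $\Gamma$ be an $m\times m$ GOE matrix. Fix a symmetric $D$ with $\|D\|\le1/800$, unit vectors $e,x$, and $\beta\in(0,1/2)$. With probability at least $1-\beta$, either $\|\Gamma\|>10$, or every unit eigenvector $v$ of every matrix $\Gamma+D+\omega ee^\top$ with $|\omega|\le1/800$ satisfies*
$$|\langle x,v\rangle|=O\big(\sqrt{\log(m/\beta)/m}\big).$$

*Proof.* We may assume $m\ge4$. First fix $\omega$, and write $D'=D+\omega ee^\top$ and $H=\Gamma+D'$. Condition on the eigenvalues of $H$, which we may assume lie in $[-11,11]$. The eigenbasis $O\in SO(m)$, with random signs, has log-density $\frac m2\operatorname{tr}(HD')$ up to a constant.

Along a geodesic $e^{t\Xi}O$, the second derivative of this log-density is
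$$-\tfrac m2\operatorname{tr}\big([\Xi,H][\Xi,D']\big)\le2m\|H\|\|D'\|\|\Xi\|_F^2\le\tfrac m{16}\|\Xi\|_F^2 .$$
So Bakry–Émery applies with $K=m/16$. The inner product of $x$ with a column of $O$ is 1-Lipschitz, and it has mean zero by sign symmetry. Except with probability $2me^{-u^2/32}$, all these inner products are at most $u/\sqrt m$ in absolute value.

Apply this on a grid of values of $\omega$ with spacing $h$. The Minami-type bound and a union bound show that, except with probability $O(m^4h)$, no grid matrix has three eigenvalues in a subinterval of $[-12,12]$ of length $2h\sqrt m$.

Now let $(\lambda,v)$ be an eigenpair for an arbitrary $\omega$. The nearest grid matrix $H$ has $\|(H-\lambda I)v\|\le h$. So $v$ is within $1/\sqrt m$ of the span of the eigenvectors of $H$ whose eigenvalues are within $h\sqrt m$ of $\lambda$. There are at most two of these, which gives $|\langle x,v\rangle|\le(2u+1)/\sqrt m$. Take $h$ to be a small multiple of $\beta/m^4$, and $u$ a large multiple of $\sqrt{\log(m/\beta)}$. ∎

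### D.1 Insertions

*Proof of Theorem 2.* Throughout, $C$ is sufficiently large. The symbols $\alpha$, $N$ and $p$ are defined afresh.

**Parameters.** Let
$$\rho=\min\Big\{1,\frac{\epsilon\Delta}{\sqrt d}\Big\},\quad\alpha^2=\min\Big\{1,\frac R\rho\sqrt{\frac{k\Lambda}\Delta}\Big\},\quad N=\Big\lceil\frac{\alpha^2\rho^2}{R^2}\Big\rceil,\quad r=\frac\rho{\sqrt N},\quad n_0=\Big\lfloor\frac{\mathsf W^*\Delta}{100r^2}\Big\rfloor .$$
Then $\mathcal E^*=(\mathsf W^*\alpha)^2$ and $\mathsf W^*\Delta=\rho\sqrt d/\epsilon\ge C$. The definitions also give
$$R\le\alpha,\qquad\frac1{\sqrt d}\le r\le\frac R\alpha,\qquad N\le\frac d4,\qquad\frac{n_0}N\ge n_0r^2\ge\frac C{200},\qquad n_0r\epsilon\le\frac{\sqrt{Nd}}{100}, \tag{6}$$
and
$$(N-1)\alpha^2\le k\Lambda/\Delta. \tag{7}$$

Set $p=d-k-N\ge d/4$, $\eta=10^{-7}$, $\gamma=\eta^2\Delta$ and $\ell=\log(d\Lambda)$. Let $\varsigma^2=c_0/\ell$ for a small absolute constant $c_0$, and put
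$$\lambda_*=\varsigma^2n_0r^2=\Theta(\mathsf W^*\Delta/\ell).$$

Split $\mathbb R^d$ into a *head* and a *tail*. The head has basis $f_1,\dots,f_k$, with indices read modulo $k$. The tail is $\mathbb R^N\oplus\mathbb R^p$, and $e_1,\dots,e_N$ is the basis of its first summand.

**The stream.** We build a random stream in three parts.

1. *Private rows.* Let $\Theta\in\mathbb R^{p\times N}$, $z_i\in\mathbb R^N$ and $z_i'\in\mathbb R^p$ have independent standard Gaussian entries. For $i\le n_0$, insert the tail vector
$$x_i=\varsigma\Big(rz_i,\ \frac{r\Theta z_i+z_i'}{\sqrt d}\Big).$$
Let $X,Z,Z'$ have rows $x_i,z_i,z_i'$, and let $S=X^\top X$.

2. *Background.* Let $\Gamma_1,\Gamma_2$ be independent GOE matrices on the head and the tail, and let
$$H=\operatorname{diag}\big(\Lambda I+\eta\Delta\Gamma_1,\ (\Lambda-\Delta)I+\eta\Delta\Gamma_2\big).$$
Insert the rows of $QH^{1/2}$. Here $Q$ is a uniformly random $n_1\times d$ matrix with orthonormal columns, and $n_1=\lceil C\ell\Lambda(d+k/R^2)\rceil$. Set $t_0=n_0+n_1$.

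3. *Phases.* Let $b=\lceil4\gamma\alpha^2/R^2\rceil$ and $h=\lceil4/\alpha^2\rceil$. For $s=1,\dots,N$:
   - Insert $b$ copies of the *probe* $\sqrt{\gamma/b}\,(\alpha f_s+e_s)$. Call the resulting time $t_s$.
   - Insert $b$ copies of the probe $\sqrt{\gamma/b}\,(\alpha f_s-e_s)$.
   - If $kh$ divides $s$, add $2\gamma\alpha^2h$ times the identity on the tail. Use *padding* rows of norm at most $1/\sqrt d$ along the coordinate axes.

To make the stream always legal, project each row onto the unit ball, and replace $\Gamma_j$ by 0 if $\|\Gamma_j\|>10$. Neither correction occurs on the event used below.

By (7) there are $O(d+k\Lambda/R^2)$ probes and $O(d^2\Lambda)$ padding rows. Also $n_0\le d\Lambda$. If $\Lambda=2\Delta$, then $N<kh$ and there is no padding. This proves both bounds on $n$.

With probability at least $0.99$ we have $\|\Gamma_1\|,\|\Gamma_2\|\le10$ and
$$\|\Theta\|\le3\sqrt d,\quad\|Z\|\le3\sqrt{n_0},\quad\|Z'\|\le2\sqrt{n_0}+\sqrt d,$$
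as well as $\|z_i\|^2=O(\ell N)$, $\|z_i'\|^2=O(\ell d)$ and $Q_{ij}^2=O(\ell/n_1)$ for all indices. On this event, (6) shows that all rows have norm at most 1 and that
$$\|S\|\le225\lambda_*\le\gamma. \tag{8}$$

**Spectrum.** At every time in phase $s$,
$$M_t=\theta I+\begin{pmatrix}\Delta I+K_1&F^\top\\F&K_2+S\end{pmatrix},\qquad F=\chi e_sf_s^\top,\qquad K_j=\eta\Delta\Gamma_j+D_j. \tag{9}$$
Here $0\le\chi\le\gamma\alpha$, with $\chi=\gamma\alpha$ at time $t_s$. The matrices $D_j$ are deterministic, and $\|D_j\|\le12\gamma$. By (7), the shift
$$\theta=\Lambda-\Delta+2\gamma\alpha^2h\lfloor(s-1)/(kh)\rfloor$$
exceeds $\Lambda-\Delta$ by at most $2\eta^2\Lambda$.

We have $\|K_j\|+\|S\|\le11\eta\Delta$. So the top $k$ eigenvalues are within $12\eta\Delta$ of $\theta+\Delta$, and the others are within $12\eta\Delta$ of $\theta$. This proves the spectral part of item 1. It also shows that all eigenvalues are at least $\Lambda/3$.

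**Coherence.** Write a unit eigenvector of (9) as $v=(v',v'')$, with head part $v'$. Solving one block of the eigenvalue equation and substituting into the other gives the following, in each case for some $|\omega|\le2\chi^2/\Delta\le\gamma$.

- If $v$ is among the top $k$, then $\|v''\|\le\alpha|\langle f_s,v\rangle|$, and $v'$ is an eigenvector of $K_1+\omega f_sf_s^\top$.
- Otherwise $\|v'\|\le|\langle e_s,v\rangle|$, and $v''$ is an eigenvector of $K_2+S+\omega e_se_s^\top$.

The laws of $X$ and $Q$ are invariant under rotations on the left, and these rotations leave $M_t$ unchanged for $t\ge t_0$. So $Xv''$ and $QH^{1/2}v$ have uniformly random directions. By a union bound, with probability at least $0.99$ the following hold for all $t\ge t_0$ and all eigenvectors:
$$|\langle x_i,v\rangle|\le O\big(\sqrt{\ell\|S\|/n_0}\big)\|v''\|\le r\|v''\|,$$
$$|\langle a,v\rangle|\le O\big(\sqrt{\ell\Lambda/n_1}\big)\le R/\sqrt k\quad\text{for every background row }a.$$

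Let $v$ be a top eigenvector. By (6), a private row has inner product at most $R|\langle f_s,v\rangle|$ with $v$. Since $\sqrt{\gamma/b}\le R/(2\alpha)$, a probe from phase $s'$ has inner product at most $\frac R2(|\langle f_{s'},v\rangle|+|\langle f_s,v\rangle|)$. Padding rows have norm at most $R$. Summing squares over the top eigenvectors gives $\|V_k^\top a\|\le R$ for every row $a$. Hence $\sigma_k\mu\le R$, which completes item 1.

For item 2, condition on $X$ and apply Lemma 10 to $\Gamma_1$ and $\Gamma_2$, after dividing by $\eta\Delta$. The deformations have norm at most $13\eta$. By a union bound, with probability at least $0.99$ the following hold at all times $t\ge t_0$.

- Top eigenvectors have inner product $\widetilde O(1/\sqrt k)$ with every $f_j$.
- All other eigenvectors have inner product $\widetilde O(1/\sqrt d)$ with every $x_i$ and every $e_j$.

Combined with the preceding bounds, this gives $|\langle a,v\rangle|=\widetilde O(R/\sqrt k+1/\sqrt d)$ for every row and every eigenvector. All eigenvalues are $\Theta(\Lambda)$, so item 2 follows.

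**Each tilt reveals a column.** Consider time $t_s$. By Davis–Kahan, the top subspace is the range of $\binom IE$ for some $E$ with $\|E\|\le2\chi/\Delta$. Invariance of this subspace under (9) means that
$$\Delta E=F+(K_2+S)E-EK_1-EF^\top E .$$
In particular, $\|\Delta E-F\|\le46\eta\chi$.

Let $E^0$ be the corresponding matrix with $S$ replaced by 0. It can be computed without the private rows. Subtracting the two equations gives
$$\|\Delta(E-E^0)-SE\|\le23\eta\Delta\|E-E^0\| .$$
Therefore $\Delta\|E-E^0\|\le4\|S\|\chi/\Delta$, and
$$\Big\|\frac{\Delta^2}\chi(E-E^0)f_s-Se_s\Big\|\le138\eta\|S\|. \tag{10}$$

Put $\xi=\eta^2\alpha\lambda_*/(400\Delta)$, so that $\xi^2=\Theta(\mathcal E^*/\ell^2)$. Suppose that $\mathrm{err}_{t_s}\le\xi$, and let $\widehat X_1,\widehat X_2$ be the head and tail blocks of the output. Then $\sigma_{\min}(\widehat X_1)\ge0.9$. The matrix $(-E\ \ I)$ annihilates the true subspace, so $\|\widehat X_2-E\widehat X_1\|\le1.1\xi$. Thus $\widehat E=\widehat X_2\widehat X_1^{-1}$ satisfies $\|\widehat E-E\|\le2\xi$. By (8) and (10),
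$$\Big\|\frac{\Delta^2}\chi(\widehat E-E^0)f_s-Se_s\Big\|\le\frac{\lambda_*}{100}. \tag{11}$$

The last $p$ coordinates of $Se_s$ are $\lambda_*/\sqrt d$ times the $s$-th column of
$$T=\Theta\,\frac{Z^\top Z}{n_0}+\frac{Z'^\top Z}{n_0r}.$$
This matrix is close to $\Theta$, since
$$\mathbb E\|T-\Theta\|_F^2=pN\Big(\frac{N+1}{n_0}+\frac1{n_0r^2}\Big).$$
By (6) and Markov's inequality, $\|T-\Theta\|_F\le0.03\sqrt{pN}$ with probability at least $0.99$.

Now assume, for contradiction, that on every stream satisfying items 1 and 2 the algorithm has $\max_{t\ge t_0}\mathrm{err}_t\le\xi$ with probability at least $2/3$. The estimates in (11) then yield a matrix $\widehat T$ with $\|\widehat T-\Theta\|_F\le0.05\sqrt{pN}$, with probability at least $0.96\cdot\frac23>0.6$.

Let $\widehat\Theta=\widehat T/\|\widehat T\|_F$, or 0 if this is undefined. On the event just described, $\langle\widehat\Theta,\Theta\rangle\ge\|\Theta\|_F-0.1\sqrt{pN}$. Otherwise $\langle\widehat\Theta,\Theta\rangle\ge-\|\Theta\|_F$. Since $\mathbb E\big|\|\Theta\|_F-\sqrt{pN}\big|\le\sqrt2$, we obtain
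$$\mathbb E\langle\widehat\Theta,\Theta\rangle\ge0.14\sqrt{pN}-\sqrt2>0.1\sqrt{pN}. \tag{12}$$

**Privacy forbids this.** We use a fingerprinting argument (Bun, Ullman and Vadhan, 2014) in its score form (Cai, Wang and Zhang, 2023). The estimator $\widehat\Theta$ is an $(\epsilon,\delta)$-DP function of the private rows. The score of row $i$ with respect to $\Theta$ is $rz_i'z_i^\top$. Gaussian integration by parts in $\Theta$ therefore gives
$$\mathbb E\langle\widehat\Theta,\Theta\rangle=r\sum_{i\le n_0}\mathbb E\big[z_i'^\top\widehat\Theta z_i\big].$$

Let $\widehat\Theta^{(i)}$ be the estimator computed with row $i$ replaced by zero. It is independent of $(z_i,z_i')$. So $z_i'^\top\widehat\Theta^{(i)}z_i$ has mean zero and second moment at most 1.

Condition on all the Gaussian variables. The function $B\mapsto z_i'^\top Bz_i$ is bounded by $\|z_i\|\|z_i'\|$ on the Frobenius unit ball. Applying differential privacy to its positive and negative parts, and then averaging, gives
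$$\mathbb E\big[z_i'^\top\widehat\Theta z_i\big]\le(e^\epsilon-1)+2\delta\sqrt{pN}\le4\epsilon .$$
By (6),
$$\mathbb E\langle\widehat\Theta,\Theta\rangle\le4n_0r\epsilon\le0.08\sqrt{pN}.$$
This contradicts (12) and proves item 3. ∎

### D.2 Deletions

*Proof of Theorem 3.* Use the same construction with $\alpha=1$, and define $N,r,n_0$ from this value. In phase $s$, insert the first $b$ probes, read the output at time $t_s$, and then delete those probes. Use no padding. The stream still has length $\widetilde O(d^2\Lambda)$.

The inequalities (6) continue to hold. Inequality (7) was used only to bound the length and the shift $\theta$, and now $\theta=\Lambda-\Delta$ at all times. The rest of the proof is unchanged, and it uses privacy only for rows that are never deleted. It gives $\xi=\Theta(\mathsf W^*/\ell)$, as required. ∎
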